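\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\widehat{\beta}_{\alpha}}
\newcommand{\tolaw}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\toprob}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\expit}{expit}

\title{\textbf{Minimum R\'enyi pseudodistance estimators in polytomous logistic regression: normality up to $\alpha=o(n^{1/3})$ and under non-vanishing misclassification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum R\'enyi Pseudodistance (RP) estimators for the Polytomous Logistic Regression Model (PLRM) are known to be asymptotically normal when the tuning parameter $\alpha$ is fixed and no response is misclassified. We relax both restrictions. For continuous predictors, the global maximizer of the RP objective has the usual normal limit if and only if $\alpha=o(n^{1/3})$. The same limit, with the same centre and covariance, holds when a fixed proportion of the responses at logit distance at least $\Delta$ from the decision boundaries is misclassified by an unknown mechanism that preserves the modal category. This requires $\liminf\alpha/\log n>1/(2\Delta)$, and the constant cannot be lowered. When the errors reach the boundaries, the estimator is asymptotically normal around an explicit multiple of the true parameter. In each case we obtain Wald-type tests with exact asymptotic level.
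\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) is the standard tool for relating an unordered categorical response to a set of predictors. In medical and social applications some responses are often recorded in the wrong category, and this biases the Maximum Likelihood Estimator (MLE). Robust alternatives were developed by Castilla et al.\ (2018) and Miron et al.\ (2022). Castilla (2024) introduced the minimum R\'enyi Pseudodistance (RP) estimators for this model. Theorem 3 of that paper gives their asymptotic normality for a fixed tuning parameter $\alpha$ and correctly recorded responses, while their resistance to misclassification is shown only numerically.

For a binary response the estimator is the $\gamma$-logistic estimator of Hung et al.\ (2018); see also Hayashi and Eguchi (2025). The limit theorem of Hung et al.\ has the same two restrictions. Following the small-bias argument of Fujisawa and Eguchi (2008), they suggest in their Remark 2 that a large tuning parameter gives consistency under symmetric mislabelling. To our knowledge, no distribution theory is available when the tuning parameter grows with $n$. We provide one here, and find that this growth is what makes inference valid under misclassification. The suggestion of Hung et al.\ turns out to be right for the direction of the parameter but wrong, in general, for its length.

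For large $\alpha$ the RP objective resembles the smoothed maximum score of Horowitz (1992), of which Yan and Yoo (2019) study a version with several alternatives. Our expansion around the decision boundaries follows the idea of that literature, and the rate $n^{-2/5}$ that appears below is that of Horowitz. There, however, the parameter is normalized and the bandwidth is set by the user. The RP estimator also optimizes the length of the parameter, and hence its own bandwidth. This produces the threshold $n^{1/3}$.

Section \ref{sec:model} describes the model and our conditions. Section \ref{sec:asym} contains the limit theorems and shows that the main conditions on $\alpha$ are sharp. Wald-type tests are treated in Section \ref{sec:wald}, and Section \ref{sec:final} discusses the scope of the results. Proofs are collected in Appendix \ref{app}.

\section{Model formulation \label{sec:model}}

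We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, where $x_i=(1,z_i^\top)^\top\in\R^{k+1}$ and $y_i\in\{1,\dots,K\}$, with $K=d+1$. The integers $d$ and $k$ are fixed. We write $P_n$ for the empirical distribution and $P$ for the average of the laws of the $n$ pairs, so that fixed and random designs are both covered. Integrals are written $P\psi$, and $P[\psi;S]=P(\psi 1_S)$. The norm $|\cdot|$ is Euclidean and $v^{\otimes2}=vv^\top$.

For $\beta=(\beta_1^\top,\dots,\beta_d^\top)^\top\in\R^{d(k+1)}$, set $\beta_K=0$ and $\beta_{jl}=\beta_j-\beta_l$. Let $X_j=e_j\otimes x$ for $j\le d$ and $X_K=0$. The PLRM is
\[
\pi_j(x,\beta)=\frac{\exp(X_j^\top\beta)}{\sum_{l=1}^K\exp(X_l^\top\beta)} .
\]
Let $\beta^0$ be the true value, $\eta_j=X_j^\top\beta^0$ and $p_j=\pi_j(x,\beta^0)$. The \emph{recorded} response has conditional probabilities $g_j=g_j(x)$. The data are \emph{pure} if $g=p$.

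Let $j_0=j_0(x)$ be the modal category, that is, the first maximizer of $\eta_j$, and define the gaps
\[
\mu_j=\eta_{j_0}-\eta_j,\qquad \mu=\min_{j\ne j_0}\mu_j,\qquad \bar\mu=\min(\mu,1).
\]
The decision boundaries form the set $\{\mu=0\}$.

\subsection{The minimum RP estimator}

The tuning parameter $\alpha=\alpha_n\ge0$ is a non-random sequence. Put
\[
a=1+\alpha,\qquad h=1/a,\qquad \gamma=1-h,\qquad \rho_j=\pi_j(x,a\beta),\qquad \bar X=\sum_j\rho_jX_j .
\]
As Hung et al.\ (2018) noted for $d=1$, the RP objective can be written as
\[
H_n^{(\alpha)}(\beta)=P_n\frac{\pi_y^\alpha(x,\beta)}{\big[\sum_j\pi_j^{1+\alpha}(x,\beta)\big]^{\alpha/(1+\alpha)}}=P_n\rho_y^\gamma .
\]
The minimum RP estimator $\bh$ is any measurable maximizer of $H_n^{(\alpha)}$ over the whole of $\R^{d(k+1)}$, and it is the MLE if $\alpha=0$. Every limit statement about $\bh$ includes the assertion that a maximizer exists with probability tending to one.

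The estimating function is $\Psi(\beta)=\rho_y^\gamma(X_y-\bar X)$. With $\omega=(\sum_j\rho_j^h)^{-1}\in[1/K,1]$ we have $\pi_j(x,\beta)=\omega\rho_j^h$, and the matrices of Castilla (2024, Theorem 3) take the form
\[
\Phi_{n,\alpha}(\beta)=P_n\Big[\omega\sum_j\rho_j(X_j-\bar X)^{\otimes2}\Big],\qquad
\Omega_{n,\alpha}(\beta)=P_n\Big[\omega\sum_j\rho_j^{1+\gamma}(X_j-\bar X)^{\otimes2}\Big],
\]
and $V_{n,\alpha}=\Phi_{n,\alpha}^{-1}\Omega_{n,\alpha}\Phi_{n,\alpha}^{-1}$. We denote by $\Phi$, $\Omega$ and $V$ the same matrices at $\beta^0$, with $P$ in place of $P_n$. They depend on $n$ and $\alpha$, but not on $g$.

\subsection{Conditions on the design and on the errors}

The positive constants $c_0$, $C_0$ and $\delta_0$ below do not depend on $n$.
\begin{itemize}
\item[(A1)] $P(\mu\le s)\le C_0s$ for all $s\ge h$.
\item[(A2)] $\Phi$ is finite and positive definite, and $PW\le C_0h$, where
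\[
\ell_j=|(a\Phi)^{-1/2}(X_j-X_{j_0})|,\quad w_j=\min\{1,e^{\delta_0\ell_j-a\mu_j/2}\},\quad W=\sum_{j\ne j_0}w_j(1+\ell_j)^3 .
\]
\end{itemize}
Condition (A1) is the margin condition of Mammen and Tsybakov (1999), imposed only down to the scale $h$. Condition (A2) is a weighted third-moment bound. For bounded $\alpha$, (A1) is automatic, and (A2) holds whenever $P|x|^3$ and $\Phi^{-1}$ are bounded. Theorem \ref{th:sharp} will show that both hold for \emph{every} sequence $\alpha$ under the following condition.
\begin{itemize}
\item[(B)] The $z_i$ are i.i.d.\ with a density $f\le C_0|x|^{-k-5}$, which is continuous and positive on an open convex set $O$ and zero elsewhere. Each category is the only maximizer of $\eta_j$ at some point of $O$.
\end{itemize}

The misclassification may depend on the predictors and on the true category, but it must preserve the modal category:
\begin{itemize}
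\item[(M)] $c_0\bar\mu\le g_{j_0}-g_j\le C_0\mu_j$ for all $x$ and all $j\neq j_0$.
\end{itemize}
Pure data satisfy (M), since $p_{j_0}-p_j=p_{j_0}(1-e^{-\mu_j})$.

\section{Asymptotic distribution of minimum RP estimators \label{sec:asym}}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume (A1), (A2) and $\alpha=o(n^{1/3})$. Suppose that either
\begin{itemize}
\item[(i)] the data are pure; or
\item[(ii)] (M) holds, $g=p$ on $\{\mu<\Delta\}$ for a fixed $\Delta>0$, and $\liminf\alpha/\log n>1/(2\Delta)$.
\end{itemize}
Then
\begin{equation}\label{eq:clt}
\sqrt n\,V^{-1/2}(\bh-\beta^0)\tolaw\mathcal N(0,I),
\end{equation}
and $V^{-1/2}V_{n,\alpha}(\bh)V^{-1/2}\toprob I$.
\end{theorem}

Case (i), with $\alpha$ fixed and $\Phi$, $\Omega$ convergent, is Theorem 3 of Castilla (2024) under explicit conditions. In case (ii) the proportion of wrong responses need not vanish, and $g$ need not be smooth. The choice $\alpha=\log^2n$ works without knowledge of $\Delta$.

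\begin{example}
Suppose that each response with $\mu\ge\Delta$ is altered in an arbitrary way, with conditional probability at most $\varepsilon(x)$ given $x$, and that the others are recorded correctly. Then (M) holds if $2\varepsilon(x)\le p_{j_0}-\max_{j\ne j_0}p_j-c_0$ on $\{\mu\ge\Delta\}$. Where one category is almost certain, nearly half of the responses may be wrong.
\end{example}

\subsection{Sharpness of the conditions on $\alpha$}

Under (B), call $j$ and $l$ \emph{adjacent} if the facet
\[
F_{jl}=\{z:\ \eta_j=\eta_l>\eta_m\text{ for all }m\ne j,l\}
\]
meets $O$. Let $\mathcal S$ be the space of vectors $\theta$ such that $\theta_{jl}$ is a multiple of $\beta^0_{jl}$ for every adjacent pair. These are the directions that do not move the boundaries, and $\beta^0\in\mathcal S$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$ and $\Pi^\perp=I-\Pi$. For matrices, $A\asymp B$ means $cB\le A\le CB$ with positive constants free of $n$ and $\alpha$.

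\begin{theorem}\label{th:sharp}
Under (B), conditions (A1) and (A2) hold for every sequence $\alpha\ge0$, and
\[
V\asymp(1+\alpha)\,\Pi^\perp+(1+\alpha)^3\,\Pi .
\]
For pure data, (\ref{eq:clt}) holds if and only if $\alpha=o(n^{1/3})$.
\end{theorem}

Under (B), protection against the errors in case (ii) therefore costs only a logarithmic factor: with $\alpha$ a large multiple of $\log n$, we have $\bh-\beta^0=O_P(n^{-1/2}\log^{3/2}n)$. The next result shows that no fixed $\alpha$ gives this protection, and that the constant $1/(2\Delta)$ cannot be lowered.

\begin{proposition}\label{pr:log}
Let $d=k=1$, $z_i\sim\mathcal N(0,1)$ and $\beta^0=(0,1)^\top$. Suppose that each response with $|z_i|\ge\Delta$ is switched with probability $\varepsilon\in(0,1/2)$, so that (B) and (M) hold. Then (\ref{eq:clt}) implies $\liminf\alpha/\log n\ge1/(2\Delta)$.
\end{proposition}

\subsection{Misclassification reaching the decision boundaries}

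To allow errors everywhere, we add a smoothness condition with an exponent $\varsigma\in(0,1]$.
\begin{itemize}
\item[(S)] $\mathcal S$ is spanned by $\beta^0$. The density $f$ is $C^1$ on $\R^k$, and $f$ and $\nabla f$ are $O(|x|^{-N})$ for every $N$. The $g_j$ do not depend on $n$ and are $\varsigma$-H\"older. There are bounded $\varsigma$-H\"older functions $b_{jl}$ on $\R^k$ such that $g_j-g_l=(\eta_j-\eta_l)b_{jl}$ wherever $\eta_j$ and $\eta_l$ are the two largest linear predictors.
\end{itemize}
The first requirement holds if $d=1$. It also holds if $O=\R^k$ and the $d$ slope vectors are linearly independent, because all pairs are then adjacent and the $\beta_j^0$ are linearly independent. This includes the design simulated by Castilla (2024).

Let $\nu_{jl}$ be the surface measure on $F_{jl}$ (counting measure if $k=1$), weighted by $f/|\nabla_z(\eta_j-\eta_l)|$. Define
\[
A=\sum_{j<l}\int g_j\,d\nu_{jl},\qquad B=\sum_{j<l}\int b_{jl}\,d\nu_{jl},\qquad \sigma^*=B/A .
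\]
By (M), $b_{jl}\ge c_0$ on $F_{jl}$, so $\sigma^*>0$. Let $\widetilde V$ be the empirical sandwich matrix
\[
\widetilde V=\widetilde\Phi^{-1}\,P_n\big[\Psi(\bh)^{\otimes2}\big]\,\widetilde\Phi^{-1},\qquad \widetilde\Phi=-P_n\frac{\partial\Psi}{\partial\beta^\top}(\bh).
\]

\begin{theorem}\label{th:bound}
Assume (B), (M), (S), $\alpha\to\infty$ and $\alpha=o(n^{1/3})$. Then
\[
\bh\toprob\sigma^*\beta^0\qquad\text{and}\qquad |\Pi^\perp\bh|=O_P\big(\alpha^{-1-\varsigma}+\sqrt{\alpha/n}\big).
\]
If also $\alpha/n^{1/(3+2\varsigma)}\to\infty$, there are non-random matrices $V_*\asymp V$ such that
\[
\sqrt n\,V_*^{-1/2}(\bh-\sigma^*\beta^0)\tolaw\mathcal N(0,I),\qquad V_*^{-1/2}\widetilde VV_*^{-1/2}\toprob I .
\]
\end{theorem}

For $\varsigma=1$, the choice $\alpha=n^{1/5}$ estimates the direction of $\beta^0$ at the rate $n^{-2/5}$, and the normal limit holds for $n^{1/5}\ll\alpha\ll n^{1/3}$.

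\begin{example}\label{ex:unif}
Suppose that each response is replaced by a uniformly chosen category with probability $\varepsilon(x)$, where $\varepsilon$ is an unknown $\varsigma$-H\"older function with $\sup\varepsilon<1$. Then $g_j=(1-\varepsilon)p_j+\varepsilon/K$ meets the requirements of (M) and (S), with $b_{jl}=(1-\varepsilon)\int_0^1p_j^sp_l^{1-s}ds$. Hence
\[
\sigma^*=\frac{\sum_{j<l}\int(1-\varepsilon)p_j\,d\nu_{jl}}{\sum_{j<l}\int[(1-\varepsilon)p_j+\varepsilon/K]\,d\nu_{jl}} .
\]
So $\bh$ is consistent exactly when $\varepsilon$ vanishes on the parts of the facets inside $O$. For $d=1$ and constant $\varepsilon$, the limit is $(1-\varepsilon)\beta^0$. This corrects Remark 2 of Hung et al.\ (2018).
\end{example}

\section{Wald-type tests for linear hypotheses \label{sec:wald}}

Let $L$ be a matrix with $r$ linearly independent rows. To test $H_0:L\beta^0=l_0$, Castilla (2024) proposed the statistic
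\[
W_{n,\alpha}=n(L\bh-l_0)^\top\big[LV_{n,\alpha}(\bh)L^\top\big]^{-1}(L\bh-l_0).
\]
Let $\widetilde W_{n,\alpha}$ be the same statistic with $\widetilde V$ in place of $V_{n,\alpha}(\bh)$.

\begin{theorem}\label{th:wald}
Under $H_0$ and the conditions of Theorem \ref{th:main}, $W_{n,\alpha}\tolaw\chi^2_r$. Under $H_0$ with $l_0=0$ and all the conditions of Theorem \ref{th:bound}, $\widetilde W_{n,\alpha}\tolaw\chi^2_r$. In both settings, if (B) holds, the test is consistent against fixed alternatives.
\end{theorem}

The case $l_0=0$ includes testing that a predictor has no effect, or that it has equal effects on two categories. Such tests thus keep their nominal asymptotic level in Example \ref{ex:unif}, where the error probability is an unknown function of the predictors.

\section{Final remarks \label{sec:final}}

We have found the exact range of tuning parameters for which minimum RP estimators keep their normal limit with continuous predictors. A part of this range gives valid inference under a non-vanishing proportion of misclassified responses. The price is the larger variance described in Theorem \ref{th:sharp}.

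Errors that move the decision boundaries are not covered. An example is the interchange of two out of three categories simulated by Castilla (2024). Some restriction of this kind is unavoidable: shifting an intercept by $\varepsilon$ changes each conditional law by at most $\varepsilon$ in total variation, so it cannot be told apart from misclassification with probability at most $\varepsilon$. We have not treated data-dependent choices of $\alpha$ or the computation of the global maximizer.

\appendix
\section{Proof of results \label{app}}

The positive constants $c$ and $C$ may change from line to line, but depend neither on $n$ nor on $\alpha$. We use $\theta=a\beta$ as the parameter, and write $\theta^0$, $\rho^0$ and $\omega^0$ for the values at $\beta^0$.

\subsection{Preliminaries}

Every class of functions used below is obtained by varying finitely many real parameters, including $\alpha$, in a fixed expression built from arithmetic operations, $\exp$, $\log$ and inequalities. The real exponential field is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure are VC classes (Laskowski, 1992). Our classes are therefore VC-subgraph, with index bounded in terms of $d$ and $k$. For such a class with envelope $G$,
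\begin{equation}\label{eq:E1}
\E\sup_\psi|(P_n-P)\psi|\le C\sqrt{PG^2/n}.
\end{equation}
If moreover $|\psi|\le1_S$ and $P\psi^2\le\epsilon\le1$ for all $\psi$, then
\begin{equation}\label{eq:E2}
\E\sup_\psi|(P_n-P)\psi|\le C\big(\sqrt{\epsilon N/n}+N/n\big),\qquad N=1+\log(1+P(S)/\epsilon).
\end{equation}
For i.i.d.\ data, (\ref{eq:E1}) follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). Inequality (\ref{eq:E2}) is Corollary 5.1 of Chernozhukov et al.\ (2014) with the envelope $\max(1_S,\sqrt\epsilon)$. The same bounds hold for the corresponding Rademacher averages.

They extend to our setting as follows. Generate an i.i.d.\ sample from $P$ by drawing $n$ indices uniformly and sampling from the corresponding laws, and then keep only the first occurrence of each index. Each index occurs with probability at least $1-e^{-1}$. By Jensen's inequality, the Rademacher average of the i.i.d.\ sample is at least $1-e^{-1}$ times that of the original sample. Symmetrization completes the argument.

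The next lemma controls the objective over the whole parameter space. Its proof combines peeling, as in Gin\'e and Koltchinskii (2006), with a partition of the predictors by noise level, a device familiar in classification (Blaschzyk and Steinwart, 2018; Hanneke et al., 2026). Put
\[
\varphi_\theta=\rho_y^\gamma-1\{y=j_0\},\qquad \bar\rho=1-\rho_{j_0},\qquad R(\theta)=P[\bar\mu\bar\rho].
\]
For $\alpha>0$, the vector $a\bh$ maximizes $P_n\varphi_\theta$.

\begin{lemma}\label{lem:global}
Assume (A1), (M) and $\alpha\ge1$, and fix $\sigma>0$.
\begin{itemize}
\item[(a)] For all $\theta$,
\begin{equation}\label{eq:point}
-C\sum_j\mu_j\rho_j\le\E[\varphi_\theta\mid x]\le-c\bar\mu\bar\rho+Che^{-ca\bar\mu}.
\end{equation}
Consequently $P\varphi_\theta\le-cR(\theta)+Ch^2$ and $P\varphi_{\sigma\theta^0}\ge-Ch^2$.
\item[(b)] If $nh^3\to\infty$, there are $\epsilon_n\to0$ such that, with probability tending to one, every $\theta$ with $P_n\varphi_\theta\ge P_n\varphi_{\sigma\theta^0}$ satisfies
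\[
R(\theta)\le Ch^2\qquad\text{and}\qquad P\varphi_\theta\ge P\varphi_{\sigma\theta^0}-\epsilon_nh^2 .
\]
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} (a) The weighted arithmetic--geometric mean inequality gives $\rho_j^\gamma\le\gamma\lambda\rho_j+h\lambda^{-\alpha}$ for all $\lambda>0$. Take $\lambda=1$ for $j=j_0$. For $j\ne j_0$ take $\lambda=1+c_0\bar\mu/2$, so that $\lambda g_j\le g_{j_0}-c_0\bar\mu/2$ by (M). Then
\[
\sum_jg_j\rho_j^\gamma\le g_{j_0}(1-\gamma\bar\rho)+\gamma(g_{j_0}-c_0\bar\mu/2)\bar\rho+h(1+c_0\bar\mu/2)^{-\alpha},
\]
which gives the upper bound. The lower bound follows from $\rho_j^\gamma\ge\rho_j$ and (M). To integrate these bounds, note that (A1) gives $Pe^{-ca\bar\mu}\le Ch$, and that $\mu_j\rho_j\le Che^{-\sigma a\mu/2}$ at $\sigma\theta^0$.

(b) Since $\gamma\ge1/2$, we have $\varphi_\theta^2\le\bar\rho\le1$. Fix $u\in[h,2]$, and let $S_0=\{\bar\mu\le u\}$ and $S_m=\{2^{m-1}u<\bar\mu\le2^mu\}$ for $m\ge1$. Then $P(S_m)\le C2^mu$, and $S_m$ is empty for $m\geq1$ with $2^{m-1}u\ge1$. If $R(\theta)\le u^2$ and $m\ge1$, then $P[\varphi_\theta^2;S_m]\le2^{1-m}u$. Apply (\ref{eq:E1}) on $S_0$, and (\ref{eq:E2}) with $N\le Cm$ on the other sets. Summing,
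\[
\E\sup_{R(\theta)\le u^2}|(P_n-P)\varphi_\theta|\le C\Big(\sqrt{u/n}+\frac{\log^2(e+1/u)}{n}\Big).
\]
Divide by $u^2$ and sum over $u=h,2h,4h,\dots$ up to $2$. Since $R\le1$, this gives
\[
\E\sup_\theta\frac{|(P_n-P)\varphi_\theta|}{h^2+R(\theta)}\le C\big[(nh^3)^{-1/2}+(nh^3)^{-1}\big]\to0 .
\]
By (a), $R(\sigma\theta^0)\le Ch^2$. Hence, uniformly over the $\theta$ in the statement,
\[
-Ch^2\le P\varphi_{\sigma\theta^0}\le P\varphi_\theta+o_P(1)(h^2+R(\theta))\le-(c-o_P(1))R(\theta)+(C+o_P(1))h^2 .
\]
Both assertions follow. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

Passing to subsequences, we may assume that $\alpha\le1$ for all $n$, in which case the data are pure, or that $\alpha\ge1$ for all $n$. In case (i) we set $\Delta=\infty$. Note that $nh^3\to\infty$, that is, $\sqrt{h/n}=o(h^2)$.

Write $\theta=\theta^0+(a\Phi)^{-1/2}t$, so that $\Phi^{1/2}(\beta-\beta^0)=h^{3/2}t$. Put $U_j=(a\Phi)^{-1/2}(X_j-X_{j_0})$, so that $|U_j|=\ell_j$, and $\bar U=\sum_j\rho_jU_j$. Then
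\[
\rho_j=\rho_j^0e^{U_j^\top t-\Lambda(t)},\qquad \Lambda(t)=\log\sum_j\rho^0_je^{U_j^\top t},\qquad P[\omega^0\nabla^2\Lambda(0)]=hI .
\]
The estimator $\hat t$ maximizes $P_nM_t$, where $M_t=(\rho_y^\gamma-1)/\gamma$, read as $\log\rho_y$ if $\gamma=0$.

\medskip\noindent\emph{Step 1: envelopes.} Let $|t|\le\delta_0$. Then $\rho_j\le w_j^2$. Also $g_jw_j^{2\gamma}\le w_j$: this is clear if $\alpha\ge1$, and otherwise $g_j=p_j\le e^{-\mu_j}\le w_j$. We have
\[
\nabla M_t=\rho_y^\gamma(U_y-\bar U),\qquad \nabla^2M_t=\rho_y^\gamma\big[\gamma(U_y-\bar U)^{\otimes2}-\nabla^2\Lambda(t)\big].
\]
Hence $|\nabla^qM_t|\le G_q:=C(w_y^{2\gamma}\ell_y^q+\sum_jw_j\ell_j^q)$ for $q=1,2$. Products are handled by the inequality $uv\ell_j\ell_l^2\le u\ell_j^3+v\ell_l^3$, valid for $u,v\in[0,1]$. Together with (A2), it gives
\[
P(G_1^3+G_1G_2)\le CPW\le Ch .
\]
For $|t|\le\delta\le\delta_0$ we have $|\nabla M_t-\nabla M_0|^2\le2\delta G_1G_2$, so (\ref{eq:E1}) gives
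\begin{equation}\label{eq:equi}
\E\sup_{|t|\le\delta}|(P_n-P)(\nabla M_t-\nabla M_0)|\le C\sqrt{\delta h/n}.
\end{equation}

\medskip\noindent\emph{Step 2: the expected objective for pure data.} For $0<\lambda<1$ let
\[
A_\lambda(t)=\sum_j(\rho_j^0)^{1-\lambda}\rho_j^\lambda=e^{\Lambda(\lambda t)-\lambda\Lambda(t)},\qquad D_\lambda=(1-A_\lambda)/\lambda,
\]
and define $A_0$ and $D_0$ by continuity. Wherever $g=p=\omega^0(\rho^0)^h$, we have $\E[M_t-M_0\mid x]=-\omega^0D_\gamma(t)$. Differentiation gives
\[
\nabla D_\lambda(t)=A_\lambda(t)\int_\lambda^1\nabla^2\Lambda(st)\,ds\;t .
\]
Since $\Lambda$ is convex, $D_\lambda$ is nondecreasing along every ray from the origin.

For $|t|\le\delta_0$ we have
\[
0\le1-A_\lambda\le\sum_j|\rho_j-\rho_j^0|\le C|t|\sum_jw_j\ell_j,\qquad |\nabla^q\Lambda|\le C\sum_jw_j\ell_j^q\quad(q=2,3).
\]
Thus $\nabla D_\lambda(t)=(1-\lambda)[\nabla^2\Lambda(0)t+O(W|t|^2)]$, and
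\begin{equation}\label{eq:drift}
P[\omega^0\nabla D_\lambda(t)]=(1-\lambda)h\,[t+O(|t|^2)].
\end{equation}

\medskip\noindent\emph{Step 3: the misclassified region.} In case (ii), choose $\kappa\in(0,1/2)$ such that $(1-2\kappa)\alpha\Delta\ge\frac12\log n$ for large $n$. Let $|t|\le2\kappa\delta_0$ and $\mu\ge\Delta$. Whatever the value of $y$,
\[
|\nabla M_t|\le2\sum_{j\ne j_0}\rho_j^\gamma\ell_j .
\]
If $|t|\ell_j\le\kappa a\mu_j$, we use $\rho_j^\gamma\le e^{-(1-\kappa)\alpha\mu_j}$ and $\ell_j\le w_j\ell_j+a\mu_j/(2\delta_0)$. Otherwise $w_j=1$ and $\ell_j\le Ch^2|t|^2\ell_j^3$. Therefore
\[
P\big[\max_y|\nabla M_t|;\mu\ge\Delta\big]\le Cae^{-(1-\kappa)\alpha\Delta}+Ch^3|t|^2=o(\sqrt{h/n})+O(h^3|t|^2).
\]
This bound applies whether the response has law $g$ or $p$. Combining it with (\ref{eq:drift}) for $\lambda=\gamma$, we find in both cases (i) and (ii) that each of $P\nabla M_t$ and $P[\nabla M_t;\mu<\Delta]$ equals
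\begin{equation}\label{eq:grad}
-h^2[t+O(|t|^2)]+o(\sqrt{h/n}),
\end{equation}
uniformly in a fixed neighbourhood of $t=0$.

\medskip\noindent\emph{Step 4: existence and consistency.} Fix a small $\delta>0$.

Suppose first that $\alpha\ge1$. By (\ref{eq:grad}), $P[M_t-M_0;\mu<\Delta]\le-h^2\delta^2/4$ for $|t|=\delta$ and large $n$. By monotonicity along rays, the same holds for all $|t|\ge\delta$. In case (ii), (\ref{eq:point}) gives $P[\varphi_\theta-\varphi_{\theta^0};\mu\ge\Delta]\le Ce^{-ca}=o(h^2)$ for all $\theta$. Since $\varphi_\theta-\varphi_{\theta^0}=\gamma(M_t-M_0)$, we obtain
\[
P(\varphi_\theta-\varphi_{\theta^0})\le-ch^2\delta^2\qquad(|t|\ge\delta).
\]
Lemma \ref{lem:global}(b) with $\sigma=1$ shows that, with probability tending to one,
\begin{equation}\label{eq:cons}
P_nM_t<P_nM_0\quad\text{for all }|t|\ge\delta .
\end{equation}

Suppose now that $\alpha\le1$. Since $(u^\gamma-1)/\gamma$ is nondecreasing in $\gamma$ for $u>0$,
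\[
M_t-M_0\le\zeta_t:=2(\rho_y^0)^\gamma\Big(\sqrt{\rho_y/\rho_y^0}-1\Big).
\]
The envelope $2(\rho^0_y)^{\gamma-1/2}$ has second moment at most $4K$, so $\sup_t|(P_n-P)\zeta_t|\toprob0$ by (\ref{eq:E1}). By Step 2, $P\zeta_t=-P[\omega^0D_{1/2}(t)]\le-c\delta^2$ for $|t|\ge\delta$. So (\ref{eq:cons}) holds again.

In both cases the maximum is attained with probability tending to one, and $\hat t\toprob0$.

\medskip\noindent\emph{Step 5: the limit law.} Insert (\ref{eq:equi}) and (\ref{eq:grad}) into $P_n\nabla M_{\hat t}=0$. This gives
\begin{equation}\label{eq:lin}
\sqrt{nh^3}\,\big[\hat t+O(|\hat t|^2)\big]=\sqrt{n/h}\,(P_n-P)\nabla M_0+o_P(1).
\end{equation}
For pure data the leading term on the right has covariance $\Sigma=\Phi^{-1/2}\Omega\Phi^{-1/2}$. In case (ii) its covariance is $\Sigma+o(1)$, because $\E[\nabla M_0\mid x]=0$ on $\{\mu<\Delta\}$ and
\[
P\big[\max_y|\nabla M_0|^2;\mu\ge\Delta\big]\le Ce^{-a\Delta/2}PW=o(h).
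\]

We claim that (A2) alone implies
\begin{equation}\label{eq:Sigma}
cI\le\Sigma\le I .
\end{equation}
The upper bound is $\Omega\le\Phi$. For the lower bound, take a unit vector $v$ and put $Z_j=v^\top(U_j-\bar U)$ at $t=0$. By H\"older's inequality,
\[
h=P\Big[\omega^0\sum_j\rho_j^0Z_j^2\Big]\le\Big(P\Big[\omega^0\sum_j(\rho_j^0)^2Z_j^2\Big]\Big)^{1/3}\Big(P\Big[\omega^0\sum_j(\rho_j^0)^{1/2}Z_j^2\Big]\Big)^{2/3}.
\]
The first integral on the right is at most $h\,v^\top\Sigma v$, and the second is at most $CPW\le Ch$. This proves (\ref{eq:Sigma}).

The Lyapunov ratio in (\ref{eq:lin}) is at most $Cn(nh)^{-3/2}PG_1^3\le C(nh)^{-1/2}\to0$. Since $\sqrt{nh^3}\,\hat t=\sqrt n\,\Phi^{1/2}(\bh-\beta^0)$, it follows that
\[
\sqrt n\,\Sigma^{-1/2}\Phi^{1/2}(\bh-\beta^0)\tolaw\mathcal N(0,I).
\]
The matrix $\Sigma^{-1/2}\Phi^{1/2}V^{1/2}$ is non-random and orthogonal, so this is (\ref{eq:clt}).

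\medskip\noindent\emph{Step 6: the estimated covariance.} The matrices $\Phi^{-1/2}\Phi_{n,\alpha}(\beta)\Phi^{-1/2}$ and $\Phi^{-1/2}\Omega_{n,\alpha}(\beta)\Phi^{-1/2}$ equal $aP_nY_t$, where
\[
Y_t=\omega\sum_j\rho_j^\lambda(U_j-\bar U)^{\otimes2}
\]
with $\lambda=1$ and $\lambda=1+\gamma$, respectively. Let $|t|\le\delta_0$. We have $\nabla\omega=-h\omega\sum_j\pi_j(x,\beta)(U_j-\bar U)$. If $w_j<1$, then $h\delta_0\ell_j<\mu_j/2$, so $h\ell_j\pi_j(x,\beta)\le C\mu_je^{-\mu_j/2}\le C$. Hence $|\nabla\omega|\le C(1+\sum_jw_j\ell_j)$ and $|\nabla Y_t|\le CW$. It follows that $aP_n(Y_{\hat t}-Y_0)=O_P(|\hat t|)$.

Moreover $|Y_0|^{3/2}\le CW$, so the von Bahr--Esseen inequality gives $\E|a(P_n-P)Y_0|^{3/2}\le C(nh)^{-1/2}$. The two matrices at $\bh$ are thus $I+o_P(1)$ and $\Sigma+o_P(1)$. Together with (\ref{eq:Sigma}), this proves the last assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:geom}

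\emph{Step 1: the boundaries.} By (B), each $\eta_j-\eta_l$ takes both signs, so its zero set is a hyperplane. A triple tie $\{\eta_j=\eta_l=\eta_m\}$ is empty or has codimension two. Otherwise one of the three functions would be a convex combination of the other two, and would never be the only maximizer. Removing the triple ties leaves $O$ connected, so the adjacency graph is connected.

For a pair $j\ne l$ we use coordinates $(s,z')$, where $s=\eta_j-\eta_l$ and $z'$ is the orthogonal projection of $z$ onto $\{s=0\}$. Integrating first in $z'$, the bound on $f$ gives (A1) and
\begin{equation}\label{eq:tail}
P\big[|x|^5(1+a|\eta_j-\eta_l|)^{-2}\big]\le Ch .
\end{equation}

For each adjacent pair, fix a box $\mathcal B_{jl}$, given by $z'$ in a small ball of $F_{jl}\cap O$ and $|s|\le s_0\le1$. We choose it so that, on the box, $f\ge c$ and $\eta_j,\eta_l$ are the two largest linear predictors. Any $\theta$ decomposes as
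\begin{equation}\label{eq:dec}
x^\top\theta_{jl}=\tau_{jl}s+\xi_{jl}(z'),
\end{equation}
with $\xi_{jl}$ affine. Let $\|\xi_{jl}\|$ be its $L^2$ norm on the ball. All the $\xi_{jl}$ vanish if and only if $\theta\in\mathcal S$. By connectedness, all the $\xi_{jl}$ and $\tau_{jl}$ vanish if and only if $\theta=0$. Summing over adjacent pairs, $\sum\|\xi_{jl}\|^2$ is therefore comparable to $|\Pi^\perp\theta|^2$, and $\sum(\|\xi_{jl}\|^2+\tau_{jl}^2)$ is comparable to $|\theta|^2$. Integration yields
\begin{equation}\label{eq:box}
\sum_{\text{adjacent}}P\big[(x^\top\theta_{jl})^2;\ \mathcal B_{jl}\cap\{|s|\le hs_0\}\big]\ge ch\big(|\Pi^\perp\theta|^2+h^2|\theta|^2\big).
\end{equation}

Next we show that, for almost every $z\in O$,
\begin{equation}\label{eq:cone}
|(X_j-X_{j_0})^\top\theta|\le C\big(|x|\,|\Pi^\perp\theta|+\mu_j|\theta|\big).
\end{equation}
It suffices to treat $\theta\in\mathcal S$. Take $z$ outside all the tie hyperplanes. Join a point of $O$ where $j$ is the only maximizer to $z$ by a segment that avoids the triple ties. Along this segment the modal category runs through $j=i_0,i_1,\dots,i_m=j_0$, and consecutive categories are adjacent. At $z$, the numbers $\eta_{i_q}-\eta_{i_{q-1}}$ are nonnegative and add up to $\mu_j$. Since $\theta_{i_qi_{q-1}}$ is a multiple of $\beta^0_{i_qi_{q-1}}$ with coefficient $O(|\theta|)$, (\ref{eq:cone}) follows.

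\medskip\noindent\emph{Step 2: condition (A2) and the order of $V$.} We have
\[
\theta^\top\Phi\theta=P\Big[\omega^0\sum_{j<l}\rho^0_j\rho^0_l(x^\top\theta_{jl})^2\Big]\le P\sum_{j\ne j_0}e^{-a\mu_j}\big[(X_j-X_{j_0})^\top\theta\big]^2 .
\]
On the sets in (\ref{eq:box}), $\rho_j^0\rho_l^0\ge c$. We bound the middle expression from below by (\ref{eq:box}), and the last one from above by (\ref{eq:tail}) and (\ref{eq:cone}). This gives $\Phi\asymp h\Pi^\perp+h^3\Pi$.

Now (\ref{eq:cone}) gives $\ell_j\le C_1(|x|+a\mu_j)$. With $\delta_0=1/(4C_1)$,
\[
w_j(1+\ell_j)^3\le C(|x|+a\mu_j)^3\min\{1,e^{(|x|-a\mu_j)/4}\}\le C|x|^5(1+a\mu_j)^{-2},
\]
as one sees by separating the cases $a\mu_j\le2|x|$ and $a\mu_j>2|x|$. So (A2) follows from (\ref{eq:tail}). By (\ref{eq:Sigma}), $V\asymp\Phi^{-1}\asymp a\Pi^\perp+a^3\Pi$. The sufficiency of $\alpha=o(n^{1/3})$ now follows from Theorem \ref{th:main}.

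\medskip\noindent\emph{Step 3: necessity.} Suppose that (\ref{eq:clt}) holds and that $a^3\ge cn$ along a subsequence. By (\ref{eq:E1}), $\sup_\theta|(P_n-P)\varphi_\theta|\toprob0$. Lemma \ref{lem:global}(a) then gives $R(a\bh)\toprob0$.

Fix a ball in $O$ on which $j_0=1$, $\mu\ge c$ and $f\ge c$, and let $u$ be the value of $X_1-X_K$ at its centre. If $u^\top\theta\le0$, then $\rho_1\le1/2$ on half of the ball, so $R(\theta)\ge c$. Hence $u^\top\bh>0$ with probability tending to one.

On the other hand, $u^\top\beta^0>0$ implies $\Pi u\ne0$, so $u^\top Vu\ge cn$. The variable
\[
\sqrt n\,u^\top(\bh-\beta^0)/\sqrt{u^\top Vu}
\]
is therefore bounded below by a constant with probability tending to one. By (\ref{eq:clt}) it is asymptotically standard normal, a contradiction. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:log}}

Assume (\ref{eq:clt}). By Theorem \ref{th:sharp}, $|\bh-\beta^0|=O_P(\sqrt{a^3/n})$. We have $P_n\Psi(\bh)=0$, $|\Psi|\le|x|$ and $|\partial\Psi/\partial\beta^\top|\le Ca|x|^2$. It follows that
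\[
|P\Psi(\beta^0)|=O(a^{5/2}n^{-1/2}).
\]

The variable $\beta^{0\top}\Psi(\beta^0)$ has conditional mean zero under $p$. It is nonnegative if $y=j_0$, and otherwise equals
\[
-\mu\rho^0_{j_0}(1-\rho^0_{j_0})^\gamma\le-\mu e^{-\alpha\mu}/4 .
\]
Here $\mu=|z|$, and on $\{\mu\ge\Delta\}$ the switching moves probability $\varepsilon\tanh(\mu/2)$ from $j_0$ to the other category. Hence
\[
-\beta^{0\top}P\Psi(\beta^0)\ge cP[e^{-\alpha\mu};\Delta\le\mu\le\Delta+h]\ge che^{-\alpha\Delta}.
\]
Comparing the two bounds gives $\alpha\Delta+\frac72\log(1+\alpha)\ge\frac12\log n-C$, which implies the result. \hfill$\square$

\subsection{Proof of Theorem \ref{th:bound}}

We now use the linear coordinates $t=(\sigma,v)$ defined by $\theta=a\sigma\beta^0+v$ with $v\perp\beta^0$. Thus $\beta=Tt:=\sigma\beta^0+hv$. We write $\varphi_t$ for $\varphi_\theta$, and may assume $h\le1/4$. Let $\varkappa$ be the variance of the standard logistic distribution, and put
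\[
Q(t)=\varkappa\Big(\frac A\sigma-\frac B{2\sigma^2}\Big)-\frac1{2\sigma^2}\sum_{j<l}\int b_{jl}\,(x^\top v_{jl})^2\,d\nu_{jl}.
\]
The quadratic form in $v$ is positive definite, because $\beta^0$ spans $\mathcal S$. So $Q$ has the unique maximizer $t^*=(\sigma^*,0)$ on $\{\sigma>0\}$. Moreover $Q(t^*)>0$, and $J=-\nabla^2Q(t^*)$ is positive definite.

\medskip\noindent\emph{Step 1: expansion of the expected objective.} We prove that, uniformly on compact subsets of $\{\sigma>0\}$,
\begin{equation}\label{eq:exp}
a^2\nabla^qP\varphi_t=\nabla^qQ(t)+O(h^\varsigma),\qquad q=0,1,2 .
\end{equation}
For $j\ne j_0$ let
\[
\lambda_j=\log(\rho_j/\rho_{j_0})=-\sigma a\mu_j+(X_j-X_{j_0})^\top v .
\]
For these $j$, redefine $\ell_j=|x|+a\mu_j$ and $w_j=\min\{1,e^{C|x|-ca\mu_j}\}$, with constants chosen so that $\rho_j^{1/2}\le\min(1,e^{\lambda_j/2})\le w_j$. Then $|\nabla\lambda_j|\le C\ell_j$. For each fixed $N$ we have $w_j\ell_j^N\le C|x|^{N+4}(1+a\mu_j)^{-4}$. Call a category \emph{remote} at $x$ if its linear predictor is not one of the two largest. We claim that
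\begin{equation}\label{eq:two}
P[w_j\ell_j^N;\ j\ne j_0]\le Ch,\qquad P[w_j\ell_j^N;\ j\text{ remote}]\le Ch^2 .
\end{equation}
The first bound is proved like (\ref{eq:tail}). For the second, if $l$ is the runner-up then $2\mu_j\ge|\eta_{j_0}-\eta_j|+|\eta_{j_0}-\eta_l|$. If these two affine functions have independent gradients, we integrate over both and get $O(h^2)$. If not, their zero sets are parallel and distinct, so $\mu_j\ge c$ and we get $O(h^4)$.

Put $\mathcal L_h(u)=a(e^{\gamma u}-e^u)=-a\int_\gamma^1ue^{su}ds$ and $\mathcal L_0(u)=-ue^u$. Then
\begin{equation}\label{eq:split}
a\E[\varphi_t\mid x]=-\sum_{j\ne j_0}a(g_{j_0}-g_j)\rho_j+\sum_jg_j\mathcal L_h(\log\rho_j),
\end{equation}
where $0\le a(g_{j_0}-g_j)\le C\ell_j$ by (M).

Let $\mathcal G$ be one of the functions $\exp$, $\mathcal L_0$ and $a(\mathcal L_h-\mathcal L_0)$. On $u\le0$, $\mathcal G$ and its first three derivatives are $O(e^{u/2})$, uniformly in $h$. Also $\partial\log\rho_j/\partial\lambda_m=1\{j=m\}-\rho_m$. Hence $\mathcal G(\log\rho_j)$ and its partial derivatives in $(\lambda_m)$ up to order three are $O(\rho_j^{1/2})$, and a derivative involving $\lambda_m$ is also $O(\rho_m^{1/2})$. The last two choices of $\mathcal G$ vanish at $0$, so for them $|\mathcal G(\log\rho_{j_0})|\le C\bar\rho$.

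Differentiate (\ref{eq:split}) $q\le2$ times by the chain rule. A term involving some categories other than $j_0$, as summation or differentiation indices, is at most $Cw_m\ell_m^3$, where $m$ has the largest gap among them. By (\ref{eq:two}), each of the following operations therefore changes the $P$-integral by $O(h^2)$.
\begin{itemize}
\item Replace $\mathcal L_h$ by $\mathcal L_0$.
\item Delete the terms that involve a remote category as an index.
\item In the remaining terms, send $\lambda_m$ to $-\infty$ for each remote $m$ in turn. Integrating the bound on the derivative in $\lambda_m$ shows that the change is at most $Cw_m\ell_m^4$.
\end{itemize}
Let $E_{jl}$ be the set where $\eta_j$ and $\eta_l$ are the two largest linear predictors. On $E_{jl}$, what remains is $\nabla^q\mathcal K_{jl}(t;u,z)$, where $u=a(\eta_j-\eta_l)$ and
\[
\mathcal K_{jl}=b_{jl}(z)\,u\,[\varrho-1\{u>0\}]-g_j(z)\varrho\log\varrho-g_l(z)(1-\varrho)\log(1-\varrho).
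\]
Here $\varrho=\expit(\sigma u+x^\top v_{jl})$ and $\expit(w)=1/(1+e^{-w})$.

Change variables to $(u,z')$, so that $dz=h\,du\,dz'/|\nabla_z(\eta_j-\eta_l)|$ and $|z-z'|\le Ch|u|$. On the segment from $z'$ to $z$, the norm of the predictor lies between $c|x'|$ and $C|x|$, where $x'=(1,z'^\top)^\top$. For some fixed $N$ we have $|\nabla^q\mathcal K_{jl}|\le C|x|^N(1+|u|)^{-4}$. We make three further replacements, in this order.
\begin{itemize}
\item Replace $z$ by $z'$ in $\mathcal K_{jl}$, keeping $u$ fixed. By (S), this changes $\nabla^q\mathcal K_{jl}$ by at most $Ch^\varsigma|x|^N(1+|u|)^{-3}$.
\item Replace $f(z)$ by $f(z')$. The difference is at most $Ch|u||x'|^{-N-k}$.
\item Replace $1\{z\in E_{jl}\}$ by $1\{z'\in F_{jl}\}$. They agree unless $|\eta_m(z')-\eta_j(z')|\le Ch|u|$ for a third category $m$. Since $\eta_m-\eta_j$ is not identically zero on the hyperplane, this set has measure $O(h|u|)$ under $|x'|^Nf(z')dz'$.
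\end{itemize}
The total error is $O(h^{1+\varsigma})$, and we arrive at
\[
a^2\nabla^qP\varphi_t=\nabla^q\sum_{j<l}\int\!\!\int_\R\mathcal K_{jl}\,du\,d\nu_{jl}+O(h^\varsigma).
\]

It remains to compute the inner integral. As a function of $u$, $\varrho$ is the distribution function of $Z=(Z_0-x^\top v_{jl})/\sigma$, with $Z_0$ standard logistic. Hence
\[
\int u[\varrho-1\{u>0\}]\,du=-\tfrac12\E Z^2=-\frac{\varkappa+(x^\top v_{jl})^2}{2\sigma^2}.
\]
Integration by parts gives $-\int[\varrho\log\varrho+(1-\varrho)\log(1-\varrho)]\,du=\varkappa/\sigma$. Since $g_j=g_l$ on $F_{jl}$, (\ref{eq:exp}) follows.

\medskip\noindent\emph{Step 2: existence and consistency.} By Lemma \ref{lem:global}(b) with $\sigma=\sigma^*$ and by (\ref{eq:exp}), it suffices to prove the following: any non-random sequence with $R(\theta)\le Ch^2$ and $a^2P\varphi_\theta\ge Q(t^*)-o(1)$ satisfies $t\to t^*$.

Take an adjacent pair and use (\ref{eq:dec}), omitting the indices. On the box we have $\bar\rho\ge\expit(-\mathrm{sign}(s)(\tau s+\xi))$. The values of this bound at $s$ and $-s$ add up to at least $\expit(|\xi|-\tau|s|)$. This is at least $\expit(-1)$ when $\tau|s|\le1+|\xi|$. Also, an affine function satisfies $|\xi|\ge c\|\xi\|$ on a fixed fraction of the ball. Therefore
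\[
R(\theta)\ge c\min\Big\{s_0,\frac{1+\|\xi\|}{\max(\tau,0)}\Big\}^2 .
\]
For large $n$ this forces $\tau\ge ca(1+\|\xi\|)$ for every adjacent pair. Hence $|v|=|\Pi^\perp\theta|\le Ch|\theta|$, which gives $|v|\le C|\sigma|$. Since $\tau=a\sigma+O(|v|)$, we also get $\sigma\ge c$.

It follows that every $x^\top\theta_{jl}$ with $j\ne l$ has a gradient in $z$ of norm at least $ca\sigma$. Dropping the first sum in (\ref{eq:split}), and using the bounds on $\mathcal L_h$ and $\mathcal L_h(0)=0$, we find
\[
P\varphi_\theta\le Ch\sum_{j<l}Pe^{-|x^\top\theta_{jl}|/2}\le Ch^2/\sigma .
\]
The last step holds because the one-dimensional marginals of $z$ have uniformly bounded densities. As $Q(t^*)>0$, the sequence $\sigma$ is bounded. Thus $t$ stays in a compact subset of $\{\sigma>0\}$. By (\ref{eq:exp}), $Q(t)\to Q(t^*)$, so $t\to t^*$.

\medskip\noindent\emph{Step 3: the limit law.} Define $M_t$ as before, so that $\nabla M_t=\nabla\varphi_t/\gamma$. Step 1 of the proof of Theorem \ref{th:main} applies on a ball around $t^*$, with $U_j=\nabla\lambda_j$ and the present $\ell_j$ and $w_j$. By (\ref{eq:two}), every fixed moment of $G_1$ and $G_2$ of order at least one is now $O(h)$. So (\ref{eq:equi}) holds around $t^*$. Combining it with (\ref{eq:exp}) and $P_n\nabla M_{\hat t}=0$, we obtain
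\begin{equation}\label{eq:lin2}
\hat t-t^*=J^{-1}a^2(P_n-P)\nabla M_{t^*}+O_P(h^\varsigma)+o_P\big((nh^3)^{-1/2}\big).
\end{equation}
The first term is $O_P((nh^3)^{-1/2})$. Since $\Pi^\perp\bh=h\hat v$, this gives the stated rate.

The matrices $\Sigma_*=aP(\nabla M_{t^*})^{\otimes2}$ are bounded. To bound them below, take a direction $t'=(\sigma',v')$ and put $\theta'=a\sigma'\beta^0+v'$. On the set in (\ref{eq:box}), for large $n$, each of $g_j,g_l,\rho_j,\rho_l$ is at least $c$ at $t^*$. Since $t'^\top(U_j-U_l)=x^\top\theta'_{jl}$, we have there
\[
\E[(t'^\top\nabla M_{t^*})^2\mid x]\ge c(x^\top\theta'_{jl})^2 .
\]
So (\ref{eq:box}) gives $\Sigma_*\ge cI$.

By (\ref{eq:exp}), $P\nabla M_{t^*}=O(h^2)$, so centring does not affect $\Sigma_*$ in the limit. The Lyapunov ratio is again $O((nh)^{-1/2})$. If $nh^{3+2\varsigma}\to0$, then (\ref{eq:lin2}) gives the normal limit with
\[
V_*=a^3\,TJ^{-1}\Sigma_*J^{-1}T^\top\asymp a\Pi^\perp+a^3\Pi .
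\]

\medskip\noindent\emph{Step 4: the sandwich matrix.} By (\ref{eq:E1}), the supremum of $a^2|(P_n-P)\nabla^2M_t|$ over a ball around $t^*$ is $O_P((nh^3)^{-1/2})$. With (\ref{eq:exp}), this gives $-a^2P_n\nabla^2M_{\hat t}\toprob J$. Further,
\[
aP_n(\nabla M_{\hat t})^{\otimes2}-\Sigma_*=O_P\big(|\hat t-t^*|+(nh)^{-1/2}\big),
\]
because $PG_1G_2$ and $PG_1^4$ are $O(h)$. Finally, by the chain rule,
\[
T^{-1}\widetilde V(T^{-1})^\top=(P_n\nabla^2M_{\hat t})^{-1}P_n(\nabla M_{\hat t})^{\otimes2}(P_n\nabla^2M_{\hat t})^{-1}=a^3\big[J^{-1}\Sigma_*J^{-1}+o_P(1)\big].
\]
This is the last assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{th:wald}}

The matrix $(LVL^\top)^{-1/2}LV^{1/2}$ has orthonormal rows. Under $H_0$, Theorem \ref{th:main} therefore gives
\[
\sqrt n(LVL^\top)^{-1/2}(L\bh-l_0)\tolaw\mathcal N(0,I_r)
\]
and $(LVL^\top)^{-1/2}LV_{n,\alpha}(\bh)L^\top(LVL^\top)^{-1/2}\toprob I_r$. The first assertion follows. The second follows in the same way from Theorem \ref{th:bound}, since $L\beta^0=0$ if and only if $L(\sigma^*\beta^0)=0$.

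Under (B), $V/n\to0$, so the estimated covariance divided by $n$ tends to zero in probability. Under a fixed alternative, $L\bh-l_0$ converges in probability to a nonzero vector. The statistics then diverge. \hfill$\square$

\end{document}
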